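# THE LIMITS OF CONVEX SUPPORT RECOVERY FOR SLIDING BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal of length $ms$ has at most $ps$ nonzero entries, arranged in blocks of length at least $s$ at unknown positions. We determine how many Gaussian measurements penalized least squares needs in order to return, at low noise, an accurate estimate with the exact support. For $p\to\infty$ and $m\ge 4p$, the worst-case threshold, optimized over all finite convex penalties that do not depend on the data, is $(2+o(1))(ps\log p+p\log(m/p))$. If the nonzero entries have equal modulus, it is $(2+o(1))\max\{ps\log p,\ p\log m\}$. Explicit atomic norms attain both values. The term $ps\log p$ is absent when the blocks lie on a known grid. Because of this term, no such penalty improves on the $l_1$ norm to first order when $\log(ms)\sim\log p$.

## I. INTRODUCTION

In many sparse estimation problems, the positions of the active parameters matter as much as their values. Structured penalties are meant to find these positions from fewer observations than the $l_1$ norm needs. It is natural to ask how large the saving can be.

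Consider the observation

$$y=\Phi x+\eta \tag{1}$$

where $\Phi\in\mathbb R^{n\times M}$ has i.i.d. $\mathcal N(0,1/n)$ entries and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$. Given a convex penalty $f$, one estimates $x$ by solving

$$\min_z\ \tfrac12\|y-\Phi z\|^2+\lambda f(z). \tag{2}$$

For the $l_1$ norm and a signal with $K$ nonzero entries, the threshold for recovering the support is $n\approx2K\log(M-K)$ [2].

We study the sliding block model of Buelga Sanchez, Gregoratti and Mestre [1]. Here $M=ms$, there are at most $K=ps$ nonzero entries, and they form blocks of length at least $s$ that may start anywhere. The authors of [1] propose a norm for this model and report experiments in which it locates the blocks more reliably than the $l_1$ norm. We find the best that any finite, data-independent convex penalty can do, when the solution of (2) must have the exact support and be arbitrarily close to $x$. For $p\to\infty$ and $m\ge4p$, the worst-case thresholds are

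$$n_{\rm all}=2ps\log p+2p\log\frac mp,\qquad n_{\rm flat}=2\max\{ps\log p,\ p\log m\} \tag{3}$$

for arbitrary amplitudes and for amplitudes of equal modulus, respectively. The term $ps\log p$ comes from the block edges. A penalty must be steep in the coordinate next to each block in order to hold it at zero. For another admissible signal that coordinate lies inside a block, and convexity forces the steepness to be paid for along the whole support.

For noiseless reconstruction, bounds of order $ps+p\log M$ are given in [3] for clustered signals and in [4] for overlapping groups. These bounds do not concern the support of a noisy solution of (2). The results closest to ours are the sharp support thresholds for particular penalties, namely the lasso [2] and block norms with known groups [5], [6]. Sufficient conditions for overlapping and submodular norms appear in [7], [8], [9], and [10] gives a nearly exact criterion for a given partly smooth penalty. Optimization over penalties has been studied for restricted isometry guarantees [11] and for estimation error [12]. To our knowledge, neither a lower bound over all convex penalties nor an optimal penalty was known for support recovery of sliding blocks. We use the primal-dual witness and the Gaussian conditioning of [2]. The new ingredients are an argument that removes and regrows blocks, and a submodular norm built from the spacings of the support.

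## II. SIGNAL MODEL AND ATOMIC NORMS

Indices and intervals are cyclic modulo $M=ms$. Throughout, $K=ps$ and $m\ge4p$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $x_U$ for $x$ with its entries outside $U$ set to zero, $1_U$ for the indicator vector of $U$, and $\Phi_U$ for the columns indexed by $U$.

**Definition 1** (Signal classes)**.** The *blocks* of an index set are its maximal intervals. Let $\mathcal S$ be the family of nonempty sets of size at most $K$ whose blocks all have length at least $s$. Let $\Sigma$ be the set of vectors with support in $\mathcal S$. Such a vector is *flat* if its nonzero entries have equal modulus.

**Definition 2** (Recovery probability)**.** Let $f:\mathbb R^M\to\mathbb R$ be convex. It may depend on $n,m,p,s$, but not on $\Phi$ or $y$. Let $P_f(x,\delta,\lambda,\sigma)$ be the probability that (2) has a unique solution $\hat x$, with $\operatorname{supp}\hat x=\operatorname{supp}x$ and $\|\hat x-x\|\le\delta$. Set

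$$\pi_f(x)=\inf_{\delta>0}\ \sup_{\lambda,\sigma>0}P_f(x,\delta,\lambda,\sigma).$$

This is a form of model consistency, as in [5], [10]. Both $\lambda$ and the noise level may be chosen favorably for each signal.

Let $\mathcal G$ be a family of index sets covering all indices, with weights $F(U)>0$. Define

$$\|x\|_F=\max_{\xi\in\mathcal D}\langle\xi,x\rangle,\qquad \mathcal D=\{\xi:\|\xi_U\|^2\le F(U)\ \ \forall U\in\mathcal G\}. \tag{4}$$

This is the atomic norm whose atoms are supported in some $U\in\mathcal G$ and have length $F(U)^{-1/2}$, also known as the latent group lasso [7], [9]. The atomic norm $\|\cdot\|_{\mathcal A}$ of [1] takes the intervals of length $s$, with unit weights.

### II-A. Two Norms for Sliding Blocks

The *interval norm* takes all intervals $U$ of length at least $s$, with

$$F(U)=L|U|,\qquad L=\max\{\log p,\ s^{-1}\log m\}.$$

It can be evaluated by a second-order cone program of polynomial size.

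The *spacing norm* takes all nonempty sets. If the cyclic spacings between consecutive elements of $U$ are $d_1,\dots,d_{|U|}$, so that they sum to $M$, put

$$F(U)=\sum_j\log(4p\,d_j),\qquad F(\emptyset)=0. \tag{5}$$

Inserting a point at distances $a$ and $b$ from its two neighbors in $U$ increases $F$ by $\log(4p\,ab/(a+b))$. This increment is positive, is increasing in $a$ and $b$, and is smaller than the increment $\log(4pM)$ at the empty set. Hence $F$ is increasing and submodular, and the algorithms of [9] apply to the norm. In particular,

$$F(A)+F(S\cup V)-F(S)\le F(A\cup V)\qquad(A\subseteq S,\ V\cap S=\emptyset). \tag{6}$$

Let $S\in\mathcal S$ and $\xi\in\mathcal D$. For the interval norm, summing over the blocks of $S$ gives $\|\xi_S\|^2\le L|S|\le n_{\rm flat}/2$. For the spacing norm, at most $p$ spacings of $S$ exceed one. Concavity of the logarithm and $p\le M/\mathrm e$ then give, as $p\to\infty$,

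$$\|\xi_S\|^2\le F(S)\le K\log(4p)+p\log(M/p)=(1+o(1))\,n_{\rm all}/2. \tag{7}$$

## III. NUMBER OF MEASUREMENTS FOR SUPPORT RECOVERY

Fix $\epsilon\in(0,1)$ and put $\beta=\exp(-p^{\epsilon/4})$. "Large $p$" means $p\ge p_0(\epsilon)$. All $o(1)$ terms refer to $p\to\infty$ and are uniform in $s\ge1$ and $m\ge4p$.

For $|S|\le K$, the standard bounds on Gaussian singular values [13, Theorem II.13] show that each of

$$\sqrt n\,s_{\max}(\Phi_S)\le\sqrt n+2\sqrt K,\qquad \sqrt n\,s_{\min}(\Phi_S)\ge\sqrt n-2\sqrt K \tag{8}$$

fails with probability at most $\mathrm e^{-K/2}$.

Let $x\in\Sigma$ have support $S$, and let $\tilde x$ solve (2) among the vectors supported in $S$. Put

$$r=y-\Phi\tilde x,\qquad \xi=\Phi^{\mathrm T}r/\lambda.$$

By strict convexity of the square, $r$ does not depend on the choice of $\tilde x$. We set $r=0$ if no $\tilde x$ exists. Thus $r$ is a function of $(\Phi_S,\eta)$. If $u_1,\dots,u_J$ are orthonormal and vanish on $S$, then conditionally on $(\Phi_S,\eta)$,

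$$\langle\xi,u_j\rangle=\sqrt\theta\,g_j,\qquad \theta=\frac{\|r\|^2}{n\lambda^2}, \tag{9}$$

with i.i.d. standard normal $g_j$. Finally, $\tilde x$ solves (2) if and only if $\xi\in\partial f(\tilde x)$. The next two propositions draw a necessary and a sufficient condition from these facts.

**Proposition 1.** *Let $p$ be large, $\nu\ge2K\log p$ and $n\le(1-\epsilon)\nu$. Let $x\in\Sigma$ have support $S$ and satisfy $\pi_f(x)>\beta$. Let $k\ge p$, and let $u_1,\dots,u_J$ be orthonormal vectors vanishing on $S$, with $J\ge k/\log^2k$. Then some $\xi\in\partial f(x)$ and some $j$ satisfy*

$$\langle\xi,u_j\rangle\ge t_k\|\xi_S\|,\qquad t_k=\sqrt{\frac{(2+\epsilon)\log k}{\nu}}. \tag{10}$$

*Proof.* Put $\tau=\sqrt{(2-\epsilon)\log k}$. Since $\mathbb P(g_1\ge\tau)\ge \mathrm e^{-\tau^2/2}/(6\tau)$, we have $\mathbb P(\max_jg_j<\tau)\le\exp(-p^{\epsilon/3})$. So, outside an event of probability less than $\beta$, the first bound in (8) holds and some $g_j\ge\tau$. For this $j$,

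$$\langle\xi,u_j\rangle\ge\tau\sqrt\theta,\qquad \|\xi_S\|\le(\sqrt n+2\sqrt K)\sqrt\theta.$$

Now $(\sqrt n+2\sqrt K)^2\le(1-\epsilon+o(1))\nu$ and $(2+\epsilon)(1-\epsilon)<2-\epsilon$. The inequality in (10) follows.

For each $\delta>0$, choose $\lambda,\sigma$ with $P_f(x,\delta,\lambda,\sigma)>\beta$. Some outcome is then successful and also satisfies that inequality. It provides a point $\hat x$ within $\delta$ of $x$ and a subgradient $\xi\in\partial f(\hat x)$. The subdifferential of a finite convex function is locally bounded and has a closed graph. Letting $\delta\to0$ along a subsequence with fixed $j$ proves the claim. ∎

**Proposition 2.** *Let $f$ be a norm of the form (4) and let $n\ge16K$. There is an event determined by $(\Phi_S,\eta)$, of probability at least $1-2\mathrm e^{-K/2}$, on which the following statements hold.*

1) *We have $\xi_S\in\mathcal D$, $\langle\xi_S,\tilde x\rangle=f(\tilde x)$, and*

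$$\theta\le\frac{\|\xi_S\|^2}{(\sqrt n-2\sqrt K)^2}+\frac{4\sigma^2}{\lambda^2},\qquad \|\tilde x-x\|\le2\sqrt n\,(\lambda\sqrt\theta+2\sigma). \tag{11}$$

2) *If $\|\xi_U\|^2<F(U)$ for every $U\in\mathcal G$ not contained in $S$, then $\tilde x$ is the unique solution of (2).*

*Proof.* Take the event on which the second bound in (8) holds and $\|\eta\|\le2\sigma\sqrt n$. The latter fails with probability at most $\mathrm e^{-n/2}$.

By restricted optimality, $\xi$ agrees on $S$ with a subgradient of $f$ at $\tilde x$. As $\mathcal D$ is closed under setting entries to zero, the first two claims follow. The component of $r$ in the range of $\Phi_S$ has length at most $\lambda\|\xi_S\|/s_{\min}(\Phi_S)$. Its orthogonal component equals that of $\eta$. This bounds $\theta$. The error bound follows from $\Phi(x-\tilde x)=r-\eta$ and $s_{\min}(\Phi_S)\ge1/2$.

Under the hypothesis of 2), $\xi\in\mathcal D$. Hence $\xi\in\partial f(\tilde x)$, and $\tilde x$ solves (2). Every solution $\hat x$ has the same residual, so $\xi$ maximizes $\langle\cdot,\hat x\rangle$ over $\mathcal D$. An entry of $\xi$ outside $S$ can be moved in both directions within $\mathcal D$. Thus $\hat x$ vanishes outside $S$, and injectivity of $\Phi_S$ gives $\hat x=\tilde x$. ∎

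We can now state the main results.

**Theorem 3.** *Let $p$ be large, $s\ge1$ and $m\ge4p$. For every convex $f:\mathbb R^M\to\mathbb R$, the following statements hold.*

1) *If $n\le(1-\epsilon)n_{\rm flat}$, then $\pi_f(c1_S)\le\exp(-p^{\epsilon/4})$ for some $S\in\mathcal S$ and $c\ne0$.*
2) *If $n\le(1-\epsilon)n_{\rm all}$, then $\pi_f(x)\le\exp(-p^{\epsilon/4})$ for some $x$ with exactly $p$ blocks, each of length $s$.*

If $f$ is a norm, then $\pi_f(cx)=\pi_f(x)$, so the signal in 1) can be taken to have entries $0$ and $1$.

**Theorem 4.** *Let $p$ be large, $s\ge1$, $m\ge4p$, $x\in\Sigma$ and $\lambda=8\sigma/\sqrt\epsilon$. Assume one of the following.*

1) *The signal is flat, $f$ is the interval norm, $n\ge(1+\epsilon)n_{\rm flat}$, and $\sigma$ is small enough, depending on $x$ and the other parameters.*
2) *The penalty $f$ is the spacing norm and $n\ge(1+\epsilon)n_{\rm all}$.*

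*Then, with probability at least $1-p^{-\epsilon/5}$, problem (2) has a unique solution $\hat x$, with $\operatorname{supp}\hat x\subseteq\operatorname{supp}x$ and $\|\hat x-x\|\le2\lambda\sqrt n$. In particular, $\pi_f(x)\ge1-p^{-\epsilon/5}$.*

### III-A. Preliminaries for the Lower Bounds

As in [11], we pass to the gauge of a level set. Let $N$ be the Minkowski functional of $B=\{z:f(z)\le f(0)+1\}$. The origin is interior to $B$, so the polar $B^\circ$ is compact and $N(z)=\max_{\zeta\in B^\circ}\langle\zeta,z\rangle$.

Suppose that $N(z)>0$, and put $x=z/N(z)$, so that $f(x)=f(0)+1$. Every $\xi\in\partial f(x)$ satisfies $\langle\xi,x\rangle\ge1$, and $\langle\xi,w\rangle\le\langle\xi,x\rangle$ for $w\in B$. Therefore

$$\zeta=\xi/\langle\xi,x\rangle\in B^\circ,\qquad \langle\zeta,z\rangle=N(z). \tag{12}$$

This rescaling preserves (10).

Next, consider the subspace $Z=\{z:N(z)=N(-z)=0\}$. Since $f$ is bounded above on $Z$, all its subgradients are orthogonal to $Z$, and $f$ is invariant under translation by $Z$. Suppose that $\dim Z>K$. If $n\le K$, then $Z$ meets $\ker\Phi$ nontrivially, and (2) never has a unique solution. If $n>K$, then $r\ne0$ almost surely. Moreover, $Z$ contains a unit vector $u$ vanishing on the support of the signal. By (9), $\langle\xi,u\rangle\neq0$ almost surely, so $\xi$ is not a subgradient. In both cases $\pi_f$ vanishes on $\Sigma$, and Theorem 3 holds. We therefore assume $\dim Z\le K$.

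Finally, let $\mathcal C_0$ be the family of sets with exactly $p$ blocks, each of length $s$. The complement of any $U\in\mathcal S$ consists of at most $p$ intervals. It therefore contains at least

$$\frac{M-K-2sp}{2s+1}\ge\frac{m-3p}{3}\ge\frac m{12}$$

disjoint intervals of length $2s+1$, which we call *free cells*. An interval of length $s$ containing the center of a free cell avoids both ends of that cell.

### III-B. Lower Bound for Flat Signals

Take $\nu=n_{\rm flat}$, and suppose that $\pi_f(c1_S)>\beta$ for all $S\in\mathcal S$ and $c\ne0$. Write $h(S)=N(1_S)$.

Let $S\in\mathcal S$ have $h(S)>0$. Let $W_1,\dots,W_J$ be disjoint sets of size $w$ outside $S$, where $J\ge k/\log^2k$ and $k\ge p$. Apply Proposition 1 to $x=1_S/h(S)$ and $u_j=1_{W_j}/\sqrt w$, and rescale by (12). Since $\|\zeta_S\|\ge h(S)/\sqrt K$, some $j$ satisfies

$$h(S\cup W_j)\ge\langle\zeta,1_S+1_{W_j}\rangle\ge h(S)\big(1+t_k\sqrt{w/K}\big). \tag{13}$$

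We use (13) to improve on a maximizer of $h$. Put $a=\sqrt{1+\epsilon/2}$.

*Case 1: $\nu=2p\log m$.* Sliding one block by one place shows that the indicators of the sets in $\mathcal C_0$ span a space containing every $e_i-e_{i+s}$. Its dimension is at least $M-s>K$, so it is not contained in $Z$. Our assumption is unchanged if $f(z)$ is replaced by $f(-z)$. We may therefore suppose that a maximizer $S$ of $h$ over $\mathcal C_0$ has $h(S)>0$.

Choose $\zeta\in B^\circ$ with $\langle\zeta,1_S\rangle=h(S)$, and remove the block on which the sum of $\zeta$ is smallest. The remaining set $U$ has $h(U)\ge(1-1/p)h(S)$. Apply (13) to $U$ with $k=m$, using an interval of length $s$ through the center of each free cell. Since $t_m=a/\sqrt p$, we obtain $S'\in\mathcal C_0$ with

$$h(S')\ge(1-1/p)(1+a/p)\,h(S)>h(S).$$

This is a contradiction.

*Case 2: $\nu=2K\log p$.* Put $b=\lceil p/\log p\rceil$ and $\ell=\lceil2K/b\rceil$. Fix $\lceil3b/2\rceil$ disjoint, nonadjacent intervals of length $\ell$, called *slots*. They fit because $\lceil3b/2\rceil(\ell+1)=(3+o(1))K\le M$. Let $\mathcal C_1$ consist of the sets in $\mathcal S$ that have size $K$ and exactly $b$ blocks, lying in distinct slots.

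Since $(b-1)s\le K-s\le(b-1)\ell$, every interval of length $s$ in a slot is a block of some member of $\mathcal C_1$. Sliding this block within its slot shows that the indicators span a space of dimension at least $\frac32b(\ell-s)>K$. As before, we may suppose that a maximizer $S$ of $h$ over $\mathcal C_1$ has $h(S)>0$.

Choose $\zeta\in B^\circ$ with $\langle\zeta,1_S\rangle=h(S)$. Some block $R$ of $S$ satisfies

$$\frac{\langle\zeta,1_R\rangle}{h(S)}\le\frac{|R|-s}{K-bs},$$

because both sides sum to one over the blocks. Put $d=|R|-s$, and note that $d/K=o(1)$ and $bs/K=o(1)$. We modify $S$ in three steps.

1) Remove $R$. The value of $h$ is still at least $(1-d/(K-bs))h(S)>0$.
2) At least $b/2\ge p/\log^2p$ slots are empty. By (13) with $k=p$, we can insert a block of length $s$ into one of them and strictly increase $h$.
3) Add $d$ points, one at a time. At each stage at most $K/\ell\le b/2$ blocks fill their slots. So at least $b/2$ blocks can be extended by one point within their slots. By (13), one such extension multiplies $h$ by at least $1+t_p/\sqrt K=1+a/K$.

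All intermediate sets belong to $\mathcal S$, and the final set $S'$ belongs to $\mathcal C_1$. Thus

$$\frac{h(S')}{h(S)}>\Big(1-\frac d{K-bs}\Big)\Big(1+\frac{ad}K\Big)\ge1,$$

where the last inequality holds once $a(1-bs/K-d/K)\ge1$. This contradiction proves part 1) of Theorem 3. ∎

### III-C. Lower Bound for Arbitrary Amplitudes

Take $\nu=n_{\rm all}$, and suppose that $\pi_f(x)>\beta$ whenever $\operatorname{supp}x\in\mathcal C_0$. Define the nondecreasing set function

$$E(U)=\max_{\zeta\in B^\circ}\|\zeta_U\|^2=\max\{N(z)^2:\|z\|=1,\ \operatorname{supp}z\subseteq U\}.$$

Let $U\subseteq T\in\mathcal C_0$ with $E(U)>0$. Let $I$ be disjoint from $T$, with $|I|\ge k/\log^2k$ and $k\ge p$. We claim that

$$E(U\cup\{i\})\ge(1+t_k^2)E(U)\quad\text{for some }i\in I. \tag{14}$$

Let $z$ attain the second maximum, and put $x=z/N(z)$. Approximate $x$ by vectors with support exactly $T$, and apply Proposition 1 to each, with the vectors $e_i$, $i\in I$. A subsequential limit gives $\xi\in\partial f(x)$ and $i\in I$ with $\xi_i\ge t_k\|\xi_T\|\ge t_k\|\xi_U\|$. After the rescaling (12), $\|\zeta_U\|\ge\langle\zeta,z\rangle=\sqrt{E(U)}$. This proves (14).

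Let $S$ maximize $E$ over $\mathcal C_0$. The maximum is positive, since otherwise $Z=\mathbb R^M$. Put $q=\lceil p/\log p\rceil$. Again we modify $S$ in three steps.

1) Choose $\zeta$ attaining $E(S)$, and remove the $q$ blocks $R$ with smallest $\|\zeta_R\|$. The remaining set $U_0$ satisfies $E(U_0)\ge(1-q/p)E(S)$. Fix at least $m/12$ free cells for $U_0$.
2) Add $q$ cell centers, one at a time. At each stage, complete the current set to some $T\in\mathcal C_0$ by placing blocks through the centers of $q$ cells, including all centers already chosen. Let $I$ consist of the other centers. Then $|I|\ge m/12-q\ge m/\log^2m$, so (14) gains a factor $1+t_m^2$ for each center.
3) Grow these $q$ points into intervals by adding right neighbors. As long as at least $p/\log^2p$ of the intervals are shorter than $s$, let $I$ consist of the right neighbors of those intervals. Obtain $T\in\mathcal C_0$ from the current set by extending all $q$ intervals to the *left*, up to length $s$. Then $T\cap I=\emptyset$, so (14) gains a factor $1+t_p^2$ for each added point.

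The last step adds at least $(q-p/\log^2p)(s-1)\ge q(1-1/\log p)(s-1)$ points. The final set is contained in a member of $\mathcal C_0$. Maximality of $S$ therefore gives

$$1\ge(1-q/p)\,(1+t_m^2)^q\,(1+t_p^2)^{q(1-1/\log p)(s-1)}.$$

The quantities $q/p$, $t_m$ and $t_p$ all tend to zero. Taking logarithms,

$$p\big(t_m^2+(s-1)t_p^2\big)\le1+o(1).$$

But $\nu=2p(\log m+(s-1)\log p)$, so the left side equals $1+\epsilon/2$. This contradiction proves part 2) of Theorem 3. ∎

### III-D. Attaining the Bounds

We now prove Theorem 4. Condition on $(\Phi_S,\eta)$ in the event of Proposition 2. For both norms, (11) and the bounds on $\|\xi_S\|$ in Section II-A give

$$2\theta\le\frac{1+o(1)}{1+\epsilon}+\frac\epsilon8\le\frac1{1+\epsilon/2},\qquad \|\tilde x-x\|\le2\lambda\sqrt n.$$

Put $\alpha=1+\epsilon/4$ and $C=\sqrt{6/\epsilon}$, so that $(1-2\alpha\theta)^{-1/2}\le C$. By (9) and the Chernoff bound,

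$$\mathbb P(\|\xi_V\|^2\ge t)\le C^{|V|}\mathrm e^{-\alpha t}\qquad(V\cap S=\emptyset). \tag{15}$$

It remains to verify the strict inequalities in part 2) of Proposition 2.

*Interval norm.* Let $c$ be the common modulus of the nonzero entries of $x$, and put $v=\sqrt L\,x/c\in\mathcal D$. We have $\|\xi_S\|\le\|v\|$ and $\langle v-\xi_S,\tilde x\rangle\le0$. Hence

$$\|v-\xi_S\|^2\le2\langle v-\xi_S,v\rangle\le\frac{2\sqrt L}c\langle v-\xi_S,x-\tilde x\rangle.$$

It follows that $\|v-\xi_S\|\le4\lambda\sqrt{nL}/c$. So, for small $\sigma$, every $A\subseteq S$ satisfies $\|\xi_A\|^2\le L|A|+1$.

Call an interval $V$ outside $S$ *relevant* if it is adjacent to $S$ or has length at least $s$. If $U\in\mathcal G$ is not contained in $S$, then $U\setminus S$ is a nonempty disjoint union of relevant intervals. It therefore suffices that $\|\xi_V\|^2<L|V|-1$ for all relevant $V$. With $\rho=C\mathrm e^{-\alpha L}$, (15) bounds the probability of failure by

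$$\mathrm e^\alpha\,\frac{2p\rho+M\rho^s}{1-\rho}.$$

Put $\rho_0=Cp^{-\epsilon/4}\le1/2$, so that $\rho\le\rho_0\mathrm e^{-L}$. The definition of $L$ gives $p\rho\le\rho_0$ and $M\rho^s\le s\rho_0^s\le\rho_0$. The probability of failure is thus $O_\epsilon(p^{-\epsilon/4})$.

*Spacing norm.* By (6) and $\xi_S\in\mathcal D$, it suffices that

$$\|\xi_V\|^2<F(S\cup V)-F(S)$$

for every nonempty $V$ outside $S$. Both sides are additive over the gaps between blocks, so we may assume that $V$ lies in one gap.

A set $V$ of $j$ points splits the corresponding spacing $d$ into parts $d_0,\dots,d_j$. By (5) and (15), it violates the inequality with probability at most

$$C^j(4p)^{-\alpha j}\Big(\frac d{d_0\cdots d_j}\Big)^\alpha.$$

The largest part is at least $d/(j+1)$, and its position and the other parts determine $V$. The last factor therefore sums, over all such $V$, to at most $(j+1)^{1+\alpha}c_\alpha^j\le(8c_\alpha)^j$, where $c_\alpha=\sum_{i\ge1}i^{-\alpha}$. There are at most $p$ gaps, so the probability of failure is at most

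$$p\sum_{j\ge1}\big(8c_\alpha C(4p)^{-\alpha}\big)^j=O_\epsilon(p^{-\epsilon/4}).$$

For either norm, adding $2\mathrm e^{-K/2}$ leaves a total below $p^{-\epsilon/5}$. The support is exact as soon as $2\lambda\sqrt n<\min_{i\in S}|x_i|$. Letting $\sigma\to0$ gives the bound on $\pi_f(x)$. ∎

## IV. EXAMPLES

We compare the thresholds (3) with the performance of specific penalties, for large $p$ and $m\ge4p$.

**The $l_1$ norm and the mixed norm of [1].** The experiments of [1] use

$$f(x)=\Big(\sum_{j=1}^s\Big(\sum_{i\equiv j\ (\mathrm{mod}\ s)}|x_i|\Big)^2\Big)^{1/2}.$$

At a flat signal with support in $\mathcal C_0$, the inner sums are equal, so $\partial f(x)=s^{-1/2}\partial\|x\|_1$. For both penalties, every subgradient has $\xi_S\neq0$ and $|\xi_i|\le\|\xi_S\|/\sqrt K$ for all $i$. Apply Proposition 1 with $k=M$, $\nu=2K\log M$ and all coordinate vectors outside $S$. It shows that the recovery probability of either penalty is at most $\beta$ when $n\le2(1-\epsilon)K\log M$.

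For the $l_1$ norm this value is sharp [2], as also follows from (15) with singleton weights $\log M$. Thus the $l_1$ norm is optimal to first order when $\log M\sim\log p$. In other regimes the saving is unbounded. If $s=p=\lceil\log m\rceil$, the spacing norm needs only $(2+o(1))K\log\log M$ measurements.

**The atomic norm of [1].** The mixed norm is presented in [1] as a closed form for $\|\cdot\|_{\mathcal A}$, but the two differ when $s\ge2$. At $x=e_1+e_{s+2}$ the mixed norm equals $\sqrt2$, whereas $\xi=x$ is feasible in (4) and gives $\|x\|_{\mathcal A}\ge2$.

For $s\ge2$, no number of measurements makes $\|\cdot\|_{\mathcal A}$ succeed on all of $\Sigma$. Let $x$ have $p$ blocks of length $s$, separated by at least $s$ zeros. The vector equal to $x_R/\|x_R\|$ on each block $R$, and to zero elsewhere, is feasible in (4). By the Cauchy–Schwarz inequality, every subgradient agrees with it on the support. If $R$ starts at $i$, the constraint for the interval starting at $i+1$ forces $|\xi_{i+s}|\le|x_i|/\|x_R\|$. Given $n$, apply Proposition 1 to these $p$ coordinates, with $k=p$ and $\nu$ large enough. If the first entry of every block is sufficiently small relative to its block, (10) fails, and the recovery probability is at most $\beta$.

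**Blocks on a known grid.** Suppose that the support is a union of at most $p$ of $m$ fixed disjoint groups of size $s$. Use the group lasso with $F=s+2\log m$ and $\lambda=8\sigma$. If $n\ge16p(s+2\log m)$, then (11) gives $\theta\le5/16$. An inactive group violates its constraint with probability at most $(8/3)^{s/2}\mathrm e^{-F}\le m^{-2}$. Hence $\pi_f(x)\to1$; sharper constants for this certificate are in [14].

For $m=100p$ and $s=\lceil\log p\rceil$, fewer than $M/2$ measurements therefore suffice on the grid. Once the blocks may slide, Theorem 3 shows that every finite convex penalty needs $n/M\to\infty$, even for flat signals.

## V. CONCLUSION

For many sliding blocks occupying at most a quarter of the signal, (3) gives the exact first-order thresholds for model consistency of least squares with a fixed, finite convex penalty and Gaussian measurements. Knowledge of the block structure can reduce the cost of each nonzero entry from $2\log M$ towards $2\log p$, but no further. The spacing norm attains the general threshold, and the interval norm attains the flat one.

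The lower bounds concern the solution of (2) itself. They do not cover thresholding, penalties chosen from the data, or estimates that remain biased. In particular, they do not contradict the experiments of [1], which use two blocks and locate them by post-processing. The optimal behavior for a bounded number of blocks is not determined here.
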